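# Budget Thresholds for Near-Optimal Reward in Online Active Perception

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that selects information sources at runtime often maximizes mutual information, although its objective is reward. We ask how much sensing budget it could save by consulting the reward instead. Greedy information maximization with $\ln|S|/(2\varepsilon^2)$ times the budget comes within $\varepsilon$ of the best selection for every normalized value function on a state space $S$. Our main result is that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time rule achieves this with $\ln|S|/(e\varepsilon^2)$ times the budget, even if it knows the value function. In the limit of individually weak sources we determine the threshold exactly. It is $\ln|S|/(2\operatorname{erf}^{-1}\varepsilon)^2$, and the greedy rule attains it without seeing the reward.

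## I. Introduction

A robot may learn only during its mission which cameras or teammates it can query. Ghasemi and Topcu [1] model this situation with a partially observable Markov decision process (POMDP). A value function is computed offline. At runtime, the agent buys a subset of conditionally independent observations under a budget, choosing greedily by mutual information with the state.

This design has a notable feature: the agent holds a value function, yet its selection rule never reads it. The analysis in [1] gives a constant-factor guarantee for information. Its bound on value comes from a comparison with the most informative subset, which may be useless for the task. For instance, let the state consist of two independent uniform variables with $k+1$ and $k$ values, each revealed by one unit-cost source. If the budget is one and the task is to name the second variable, maximizing information loses $1-1/k$ of a unit reward.

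A larger budget repairs this example. We therefore ask *how much extra budget makes information maximization near-optimal in reward, and whether an efficient rule that reads the reward can manage with less.* A short argument answers the first part. The main contribution is a hardness theorem for the second. In the worst case, reading the reward saves at most a factor $e/2\approx1.36$ of the budget. When the individual sources are weak, the saving vanishes.

### A. Related Work

Maximizing information itself is well understood. Krause and Guestrin [2] prove submodularity under conditional independence, estimate the gains by sampling, and show that the ratio $1-1/e$ is optimal. The exact ratio of the greedy-plus-singleton scheme used in [1] has recently been determined for general monotone submodular functions [3]. Guarantees for reward are available when the value is itself submodular [4], or when tests are chosen adaptively until the full-information decision is identified [5].

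For general rewards, the known results are negative. Exact subset selection is PP-hard in naive Bayes models [6]. No nonzero approximation ratio is possible with subexponentially many oracle queries [7], and sensor selection in factored MDPs is NP-hard to approximate [8]. These results give the algorithm and the optimum the same budget. Our lower bound allows additive error and a logarithmically larger budget, and it applies to explicitly tabulated models. To our knowledge, no matching bounds of this kind were known for general value functions.

Several ingredients are borrowed. The upper bound uses the chain-rule and Pinsker argument familiar from correlation rounding [9], together with Le Cam's Gaussian limit for weak observations [10]. Lemma 2 is a decision-theoretic form of soft covering [11], [12]. The reduction starts from the label cover theorem of Dinur and Steurer [13] and decodes lists of labels as in Feige's work on set cover [14]. The new step is a two-level compression of the state space that makes the hardness bound meet the entropy bound.

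## II. Preliminaries and Problem Statement

We fix notation and then state the problem. Logarithms are natural, $\Phi$ is the standard normal distribution function, and $\operatorname{erf}(x)=2\Phi(\sqrt2x)-1$.

### A. Preliminaries

*1) Value functions.* We study one perception step. The state $\mathbf s$ lies in a finite set $S$ and is distributed according to the current belief $b$, whose entropy is $H\le\ln|S|$. The offline planner supplies

$$V(b)=\max_{\alpha\in\Gamma}\alpha\cdot b$$

for a finite set $\Gamma$. We normalize so that $\Gamma\subset[0,1]^S$. For a discounted POMDP, this measures value in units of $(R_{\max}-R_{\min})/(1-\gamma)$. Every such $\Gamma$ arises from a POMDP in which action $\alpha$ pays $\alpha(s)$ and ends the episode.

*2) Information sources.* Source $i\in[n]$ costs $c_i>0$ and returns a symbol $\omega^i$ from a finite alphabet, with law $O_i(\mathbf s,\cdot)$. For $\iota\subseteq[n]$, we write $c(\iota)$ for the total cost and $\omega^\iota$ for the tuple of observations.

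**Assumption 1.** The observations are mutually independent given the state.

**Definition 1.** A source is *$\eta$-weak* if $O_i(s,\omega)\le e^\eta O_i(s',\omega)$ for all $s,s',\omega$.

*3) Information and value of a subset.* The information gain of source $j$ after $\iota$, and the value of $\iota$, are

$$f_j(\iota)=I(\mathbf s;\omega^j\mid\omega^\iota),\qquad U(\iota)=\mathbb E\,V\big(\Pr(\mathbf s=\cdot\mid\omega^\iota)\big).$$

Thus $U(\iota)$ is the best expected reward of a decision based on $\omega^\iota$. It is monotone in $\iota$ but need not be submodular.

### B. Problem Statement

**Problem 1.** The input consists of $b$, $\Gamma$, the sources and their costs, all as explicit rational tables, and a budget $B>0$. Given an *overhead* $\lambda$, find a subset $\iota$ with $c(\iota)\le\lambda B$ and small *loss*

$$\max_{c(\iota^*)\le B}U(\iota^*)-U(\iota).$$

A selection rule is *reward-blind* if it does not read $\Gamma$.

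## III. Active Perception with an Enlarged Budget

### A. Greedy Algorithm

We use the greedy loop of [1], with cost exponent one and without the final comparison against a single source.

**Algorithm 1** (greedy selection with overhead $\lambda$).

1. Set $\iota=\emptyset$.
2. If $\iota=[n]$, return $\iota$. Otherwise choose $j\notin\iota$ maximizing $f_j(\iota)/c_j$.
3. If $c(\iota)+c_j>\lambda B$, return $\iota$. Otherwise add $j$ to $\iota$ and go to step 2.

The loop in [1] continues after the first rejection. It produces a superset, so it inherits the guarantees below.

### B. Theoretical Analysis

Since the state has only $H$ nats of entropy, the run reaches a point at which no affordable subset has much information to add.

**Lemma 1.** *The output of Algorithm 1 contains a set $\iota$ such that, whenever $c(\iota^*)\le B$,*

$$\sum_{i\in\iota^*\setminus\iota}f_i(\iota)\le H/\lambda .$$

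The agent can then approximately simulate the observations it did not buy. This gives a guarantee for all rewards at once.

**Theorem 1.** *Let $h=H/\lambda$. For every $\Gamma$, the loss of Algorithm 1 is at most*

1. *$\sqrt{h/2}$ for arbitrary sources;*
2. *$\operatorname{erf}(\sqrt h/2)+\xi(\eta)$ for $\eta$-weak sources, where $\xi$ is a universal function with $\xi(\eta)\to0$ as $\eta\to0$.*

*For any $\delta>0$, a sampled implementation runs in time polynomial in the input size and $1/\delta$. With probability at least $1-\delta$, it satisfies these bounds with $h+\delta$ in place of $h$.*

The lower bounds need instances with many nearly independent unknowns but little entropy. The next lemma says that a prior can be replaced by a small random sample without helping the agent much.

Fix a channel $P(y\mid\theta)$ between finite sets and a finite family $\Gamma$ of rewards $\alpha(\theta)\in[0,1]$. For a prior $\mu$, define

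$$\operatorname{val}(\mu)=\sum_y\max_{\alpha\in\Gamma}\sum_\theta\mu(\theta)P(y\mid\theta)\alpha(\theta).$$

**Lemma 2.** *Let $\hat\mu$ be the empirical distribution of $M$ independent draws from $\mu$. For every $\tau>0$ and every distribution $Q$ of full support on the outputs,*

$$\mathbb E\operatorname{val}(\hat\mu)\le\operatorname{val}(\mu)+\Pr\big[P(y\mid\theta)>\tau Q(y)\big]+2\sqrt{\frac{\tau\ln|\Gamma|}{M}},$$

*where $\theta\sim\mu$ and $y\sim P(\cdot\mid\theta)$.*

We can now state the main result. It applies to algorithms with full access to $\Gamma$.

**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and fix $h>0$. Consider instances with a uniform belief, unit costs and overhead $\lambda=\ln|S|/h$. No randomized polynomial-time algorithm achieves loss at most $\varepsilon$ with probability at least $2/3$ on all such instances, in either of the following cases:*

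1. *$h\le1$ and $\varepsilon=\sqrt{h/e}$;*
2. *$0<\varepsilon<\operatorname{erf}(\sqrt h/2)$, even if all sources are binary and $\eta$-weak for an arbitrary fixed $\eta>0$.*

For fixed $\varepsilon\le e^{-1/2}$, Theorems 1 and 2 place the threshold overhead for efficient selection between

$$\frac{\ln|S|}{e\,\varepsilon^2}\qquad\text{and}\qquad\frac{\ln|S|}{2\,\varepsilon^2}.$$

For every fixed $\varepsilon\in(0,1)$, the bounds for weak sources meet as $\eta\to0$, at

$$\frac{\ln|S|}{(2\operatorname{erf}^{-1}\varepsilon)^2}.$$

For small $\varepsilon$ this is approximately $\ln|S|/(\pi\varepsilon^2)$. Taking $h$ large also shows that, with overhead $o(\ln|S|)$, no efficient rule guarantees any fixed loss below one.

Finally, for arbitrary sources and small $\varepsilon$, the constant $2$ is optimal among reward-blind rules. This needs no complexity assumption.

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$ and*

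$$h>D_{\mathrm{KL}}\big(\mathrm{Ber}(\tfrac12+\varepsilon)\,\|\,\mathrm{Ber}(\tfrac12)\big)=2\varepsilon^2+O(\varepsilon^4).$$

*There are arbitrarily large instances with a uniform belief on which every randomized reward-blind rule with overhead $\ln|S|/h$ has expected loss above $\varepsilon$ for some $\Gamma$ of size two.*

## IV. A Navigation Example

The instances behind Theorem 2 come from an obstacle-avoidance task. A robot crosses $N$ rows with $D$ lanes each, and one uniformly random lane in each row is blocked. It succeeds if it hits at most $k$ obstacles. For each row, an aerial vehicle can recommend a lane that is blocked with probability $p<1/D$.

Suppose the recommendations carry $h$ nats in total and $N$ is large. With two lanes and a suitable $k$, they raise the success probability by about $\operatorname{erf}(\sqrt h/2)$. With many lanes and $k=0$, they can raise it by more than $\sqrt{h/e}$ when $h\le1$.

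The reduction hides the useful recommendations among many others, so that finding a compatible collection requires solving label cover. Lemma 2 then shrinks the state space until its entropy barely exceeds the information that the enlarged budget can buy.

One compression would not suffice. The agent could concentrate its budget, identify the state some of the time, and collect the full reward on those occasions. We therefore first compress each small group of rows separately. This caps what concentrated spending can reveal, and knowing a few groups exactly hardly changes the success probability.

Table I evaluates the resulting formulas.

**Table I.** Overhead divided by $\ln|S|$.

| Loss $\varepsilon$ | Sufficient for Algorithm 1 | Insufficient for any efficient rule | Threshold for weak sources |
|---|---|---|---|
| 0.10 | 50 | 36.7 | 31.7 |
| 0.25 | 8 | 5.88 | 4.92 |
| 0.50 | 2 | 1.47 | 1.10 |

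## V. Conclusion

We determined, up to a factor $e/2$, the budget that efficient source selection needs for near-optimal reward. For weak sources we determined it exactly, and greedy information maximization is optimal.

These are worst-case statements about one perception step, with the subset chosen before its observations arrive. The hard instances of Theorem 2 use polynomially many $\alpha$-vectors. For arbitrary sources, we have not closed the gap between the constants $e$ and $2$. By Theorem 3, any improvement on $2$ for small losses must read the reward.

## Appendix I: Proof of Lemma 1

If the algorithm selects every source, take $\iota=[n]$. Otherwise, consider all sources chosen in step 2, including the rejected one. Their costs sum to more than $\lambda B$. By the chain rule, their gains sum to at most $H$. Hence, in some iteration, the largest ratio $f_j(\iota)/c_j$ is at most $H/(\lambda B)$. For the set $\iota$ of that iteration, sum $f_i(\iota)\le c_iH/(\lambda B)$ over $i\in\iota^*\setminus\iota$. ∎

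## Appendix II: Proof of Theorem 1

Let $\iota$ be given by Lemma 1, let $c(\iota^*)\le B$, and put $A=\iota^*\setminus\iota$. Define

$$P_s=\bigotimes_{i\in A}O_i(s,\cdot),\qquad Q_y=\bigotimes_{i\in A}\Pr(\omega^i=\cdot\mid\omega^\iota=y).$$

An agent that has seen $\omega^\iota=y$ can draw substitute observations from $Q_y$ and apply the optimal decision rule for $\iota\cup A$. Given $(s,y)$, the true observations have law $P_s$. Rewards lie in $[0,1]$, so

$$U(\iota^*)-U(\iota)\le U(\iota\cup A)-U(\iota)\le\mathbb E\,\mathrm{TV}(P_{\mathbf s},Q_{\omega^\iota}).\tag{1}$$

Additivity of relative entropy and Lemma 1 give

$$\mathbb E\,D_{\mathrm{KL}}(P_{\mathbf s}\|Q_{\omega^\iota})=\sum_{i\in A}f_i(\iota)\le h.\tag{2}$$

Pinsker's inequality, Jensen's inequality and monotonicity of $U$ prove part 1.

For weak sources, each factor of $P_s$ is within a factor $e^{\pm\eta}$ of the corresponding factor of $Q_y$. We claim that all product measures $P,Q$ with this property satisfy

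$$\mathrm{TV}(P,Q)\le\operatorname{erf}\Big(\tfrac12\sqrt{D_{\mathrm{KL}}(P\|Q)}\Big)+\xi(\eta)\tag{3}$$

for some function $\xi(\eta)\to0$.

Otherwise there is a sequence of pairs with $\eta\to0$ along which the total variation exceeds the erf term by a fixed amount. Pass to a subsequence on which the relative entropy tends to $g\in[0,\infty]$. Pinsker's inequality excludes $g=0$, and $\mathrm{TV}\le1$ excludes $g=\infty$.

Let $X_i=\ln(P_i/Q_i)$ and $v_i=\mathbb E_QX_i^2$. We have $|X_i|\le\eta$ and $\mathbb E_Qe^{X_i}=1$, so Taylor expansion gives

$$\mathbb E_QX_i=-\tfrac12(1+O(\eta))v_i,\qquad\mathbb E_PX_i=\tfrac12(1+O(\eta))v_i .$$

The variance of $X_i$ is $(1+O(\eta))v_i$ under both measures. Thus $\sum_iv_i\to2g$. By Lindeberg's theorem, $X=\sum_iX_i$ converges in law to $\mathcal N(g,2g)$ under $P$ and to $\mathcal N(-g,2g)$ under $Q$. Therefore

$$\mathrm{TV}(P,Q)=P(X>0)-Q(X>0)\to\operatorname{erf}(\sqrt g/2),$$

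a contradiction. The function $g\mapsto\operatorname{erf}(\sqrt g/2)$ is increasing and concave, so (1)–(3) prove part 2.

For the implementation, note that $f_j(\iota)$ is the mean over $y$ of $I(\mathbf s;\omega^j\mid\omega^\iota=y)$. This quantity lies in $[0,\ln|S|]$ and is efficiently computable from $y$. By Hoeffding's inequality, polynomially many samples estimate all the at most $n^2$ required gains within $\delta/(2n)$, with probability at least $1-\delta$. Subtracting $\delta/(2n)$ and clipping at zero gives estimates with $f_j-\delta/n\le\hat f_j\le f_j$. The proof of Lemma 1 applies to these estimates, so (2) holds with $h+\delta$. ∎

## Appendix III: Proof of Lemma 2

Let $\theta_1,\dots,\theta_M$ be the draws. Let $R(\theta,y)$ equal $P(y\mid\theta)/Q(y)$ when this ratio is at most $\tau$, and zero otherwise. The pairs with ratio above $\tau$ contribute at most $\Pr[P(y\mid\theta)>\tau Q(y)]$ to $\mathbb E\operatorname{val}(\hat\mu)$. The remaining contribution is at most

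$$\mathbb E_{y\sim Q}\,\mathbb E\max_\alpha T_\alpha(y),\qquad T_\alpha(y)=\frac1M\sum_{i=1}^MR(\theta_i,y)\alpha(\theta_i).$$

Fix $y$ and $u\in(0,1]$. The summands are independent and lie in $[0,\tau]$. Convexity of the exponential gives

$$\mathbb E\exp(uMT_\alpha/\tau)\le\exp\big((e^u-1)M\,\mathbb ET_\alpha/\tau\big).$$

Sum over $\alpha$, apply Jensen's inequality, and use $e^u-1\le u+u^2$. With $x=\tau\ln|\Gamma|/M$, this yields

$$\mathbb E\max_\alpha T_\alpha\le x/u+(1+u)\max_\alpha\mathbb ET_\alpha .$$

The $Q$-average of the last maximum is at most $\operatorname{val}(\mu)\le1$. If $0<x\le1$, take $u=\sqrt x$. If $x=0$, let $u\to0$. If $x>1$, the lemma is trivial. ∎

## Appendix IV: Proof of Theorem 2

### A. Label cover

A label cover instance is a weighted bipartite graph with an alphabet $\Sigma$ and a partial map $\pi_e:\Sigma\to\Sigma$ on each edge. A labeling satisfies $e$ if $\pi_e$ sends the label of the left endpoint to the label of the right endpoint. The value is the largest fraction of weight that a labeling satisfies.

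We use [13, Corollary 1.4]: *for every constant $c>0$, it is NP-hard to distinguish value $1$ from value at most $(\log n_0)^{-c}$ on instances of size $n_0$ with $|\Sigma|\le n_0$.*

Take $c=4$ and replace each edge of normalized weight $w$ by $\lceil n_0^2w\rceil$ parallel edges. This preserves value $1$ and raises any value by at most $1/n_0$. We obtain an unweighted edge set $E$ of size $m\ge|\Sigma|$. For large instances, the value is either $1$ (YES) or at most $(\ln m)^{-3}$ (NO).

A *group* of $r$ rows is sampled as follows.

1. Choose the right endpoint $v$ of a uniform edge.
2. Independently for each row $j$, choose a uniform edge $e_j$ at $v$. Then choose a uniform edge $x_j$ at the left endpoint of $e_j$, and put $\pi_j=\pi_{e_j}$.

Each $x_j$ is uniform on $E$. In the NO case, distinct rows $j,j'$ of a group and arbitrary maps $\sigma,\sigma':E\to\Sigma$ satisfy

$$\Pr\big[\pi_j(\sigma(x_j))=\pi_{j'}(\sigma'(x_{j'}))\big]\le(\ln m)^{-3},\tag{4}$$

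where equality requires both sides to be defined. To see this, label each left vertex by $\sigma(x)$ for a random incident edge $x$. Label each right vertex by $\pi_{j'}(\sigma'(x_{j'}))$ for an independent row sampled at that vertex, or arbitrarily if this is undefined. The expected fraction of satisfied edges is at least the left side of (4).

### B. Choice of constants

There will be $t$ groups and $N=tr$ rows. For $D\ge2$ and rational $p\in(0,1/D)$, let $W$ be the following channel on $\{0,\dots,D-1\}$. It returns its input with probability $p$, and otherwise returns a uniformly random different symbol. For every input, the relative entropy of the output from the uniform law is

$$d=p\ln(pD)+(1-p)\ln\frac{1-p}{1-1/D}.$$

For integers $k\ge0$ and $J<t$, define, with independent binomials,

$$\beta_1=\Pr[\mathrm{Bin}(N,p)\le k],$$

$$\beta_0=\Pr\big[\mathrm{Bin}(t-J,p)+\mathrm{Bin}\big((t-J)(r-1),1/D\big)\le k\big].$$

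In each case of the theorem, we compute the limits as $t\to\infty$ with $r$ and $J$ fixed.

*Case 1.* Choose a rational $\nu\in(0,\sqrt h/2)$ with $2\sinh\nu>\sqrt h$, and put $\nu_\pm=\frac12\pm\nu$. Take $k=0$, $D=\lceil N/\nu_+\rceil$ and $p=\nu_-/N$. Since $\ln(\nu_+/\nu_-)\ge4\nu$,

$$Nd\to2\nu-\nu_-\ln(\nu_+/\nu_-)\le4\nu^2<h .$$

Moreover, $\beta_1-\beta_0\to e^{-\nu_-}-e^{-\nu_++2\nu/r}$. As $r$ grows, this tends to $2e^{-1/2}\sinh\nu>\varepsilon$.

*Case 2.* Choose $\nu\in(0,\sqrt{2h})$ with $2\Phi(\nu/2)-1>\varepsilon$. Take $D=2$, $k=\lfloor N/2-\nu\sqrt N/4\rfloor$, and rational $p$ with $(1-2p)\sqrt N\to\nu$. Then $Nd\to\nu^2/2<h$. By the central limit theorem,

$$\beta_1-\beta_0\to\Phi(\nu/2)-\Phi(-\nu/2+\nu/r),$$

which exceeds $\varepsilon$ for large $r$.

None of these limits depends on $J$. We may therefore fix the constants in the following order.

1. Choose $r$, $\zeta\in(0,1/3)$ and $\delta\in(0,1)$ so that the limits satisfy
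$$Nd<(1-3\zeta)h,\qquad\beta_1-\beta_0>\varepsilon+4\delta.\tag{5}$$
2. Put $K=\lceil4/(\zeta^2\delta)\rceil$ and $J=\lceil8K/\delta\rceil$.
3. Choose $t>J$ so large that $p<1/D$ and (5) holds. In case 2, also require $(1-p)/p\le e^\eta$.

From now on, asymptotic notation refers to $m\to\infty$.

### C. The instance

Let $C$ be the least power of two with $C\ge m^3$, and put $\ell=\ln C$. A *layout* consists of the following independent samples:

- $t$ groups, which give a pair $(x_j,\pi_j)$ for each row $j\in[N]$;
- for each group, an *inner list* of $C$ uniformly random tables, where a table assigns a lane $\theta(j,a)\in\{0,\dots,D-1\}$ to every row $j$ of the group and every label $a\in\Sigma$;
- an *outer list* of $C^K$ uniformly random vectors in $[C]^t$, each of which selects one table per group.

*States.* Draw $C$ independent layouts. A state consists of a layout index and a position in that layout's outer list. It determines all $x_j$, $\pi_j$ and $\theta(j,a)$. The belief is uniform, and $\ln|S|=(K+1)\ell$.

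*Sources.* There is one *main source* for each $(j,x,a)\in[N]\times E\times\Sigma$. If $x=x_j$, it sends $\theta(j,a)$ through $W$. Otherwise it returns a uniform symbol. For each bit of the layout index, there are also $\lceil\ln m\rceil$ *index sources* that send this bit through $W$. All noise is independent and all costs are one. In case 2, every source is binary and $\eta$-weak.

*Budget.* Let $B$ be $Nm$ plus the number of index sources. Thus $B=(1+o(1))Nm$.

*Rewards.* An action names a label $a_j$ and a lane $z_j$ for every row. It pays one if both conditions below hold, and zero otherwise:

- within each group, the values $\pi_j(a_j)$ are defined and equal;
- at most $k$ rows have a *collision*, meaning $z_j=\theta(j,a_j)$.

There are $C^{K+1}$ states and $(|\Sigma|D)^N$ actions, so the construction takes randomized polynomial time.

### D. The YES case

Fix a labeling that satisfies every edge. Select the index sources and, for each $j$ and $x$, the source $(j,x,a)$ in which $a$ is the label of the left endpoint of $x$. The cost is $B$.

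Each bit of the layout index can be decoded with error probability $m^{-\Omega(1)}$, so the agent identifies the layout with probability $1-o(1)$. It takes $a_j$ to be the label of the left endpoint of $x_j$, and $z_j$ to be the output of source $(j,x_j,a_j)$. The first reward condition holds, and the number of collisions is $\mathrm{Bin}(N,p)$. For large $m$,

$$\max_{c(\iota)\le B}U(\iota)\ge\beta_1-\delta.\tag{6}$$

### E. The NO case

Fix a set $G$ of at most $\lambda B$ main sources before the layouts are drawn. Reveal the layout index to the agent. This can only help it, and it makes the index sources redundant. The resulting value is the average of $C$ independent copies of a variable $u_G\in[0,1]$, the optimal value within one random layout. We show, uniformly in $G$, that

$$\mathbb Eu_G\le\beta_0+\delta/2+o(1).\tag{7}$$

Let $L_j=\{a:(j,x_j,a)\in G\}$, and let $n_w$ be the sum of $|L_j|$ over the rows of group $w$. Write $Y_w$ for the corresponding $n_w$ observations. Given the layout, all other observations are pure noise.

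Each $x_j$ is uniform, so $\mathbb E\sum_wn_w=|G|/m$. By (5) and $K\ge1/\zeta$, for large $m$,

$$d\,\mathbb E\sum_wn_w\le(1+o(1))\frac{Nd}{h}(K+1)\ell\le(1-2\zeta)K\ell.\tag{8}$$

**Step 1: removing the outer list.** Condition on the groups and the inner lists. Apply Lemma 2 to the uniform prior on $(i_1,\dots,i_t)\in[C]^t$, with

$$M=C^K,\qquad\tau=C^{(1-\zeta)K},$$

and with $Q$ the marginal law of the observations under this prior. The log-likelihood ratio is $\sum_wZ_w$, where

$$Z_w=\ln\frac{P(Y_w\mid i_w)}{C^{-1}\sum_{i\in[C]}P(Y_w\mid i)}\le\ell .$$

Now average also over the groups and inner lists. The variables $Z_w$ are independent, because they depend on separate groups.

The mean of $Z_w$ is a conditional mutual information. Comparison with the uniform output law bounds it by $d\,\mathbb En_w$. Also $\Pr[Z_w\le-x]\le e^{-x}$ for $x\ge0$, so the negative part of $Z_w$ has mean at most one. By (8), for large $m$,

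$$\mathbb E\sum_wZ_w^+\le(1-2\zeta)K\ell+t,\qquad\operatorname{Var}\sum_wZ_w^+\le\ell\,\mathbb E\sum_wZ_w^+\le K\ell^2 .$$

Chebyshev's inequality gives

$$\Pr\Big[\sum_wZ_w>(1-\zeta)K\ell\Big]\le\frac{K\ell^2}{(\zeta K\ell-t)^2}\le\frac\delta4+o(1).$$

The last term of Lemma 2 is $o(1)$, because $\ln|\Gamma|=O(\ln m)$. At a cost of $\delta/4+o(1)$, we may therefore assume that each group's table is chosen independently and uniformly from its inner list.

**Step 2: removing most inner lists.** Call group $w$ *light* if $dn_w\le\ell/2$, and *heavy* otherwise. By (8), the expected number of heavy groups is at most $2K$. Hence more than $J$ groups are heavy with probability at most $2K/J\le\delta/4$.

Condition on the groups and consider a light group $w$. Condition further on the inner lists and observations of all other groups, which are independent of the list and table of group $w$. Averaging over the other groups' tables turns each action into a $[0,1]$-valued function of the table of group $w$.

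Apply Lemma 2 to the uniform prior on all tables, with $M=C$, $\tau=C^{3/4}$ and $Q$ uniform. The log-likelihood ratio is a sum of $n_w=O(\ell)$ independent bounded variables, with total mean $dn_w\le\ell/2$. It exceeds $3\ell/4$ with probability $O(1/\ell)$. Both error terms of the lemma are thus $o(1)$.

Repeat this for each of the at most $t$ light groups. At a total cost of $o(1)$, all table entries in light groups become independent and uniform.

**Step 3: using the label cover gap.** Call a group *matched* if it has distinct rows $j,j'$ and labels $a\in L_j$, $a'\in L_{j'}$ with $\pi_j(a)=\pi_{j'}(a')$.

For every $j$ and $x$, independently choose $\sigma_j(x)$ uniformly from $\{a:(j,x,a)\in G\}$, or arbitrarily if this set is empty. In a light group, a given matching pair is chosen with probability at least $(2d/\ell)^2$. By (4), the probability that some light group is matched is at most

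$$tr^2\Big(\frac{\ell}{2d}\Big)^2(\ln m)^{-3}=o(1).$$

Suppose that at least $t-J$ groups are light and that no light group is matched. Any action that meets the first reward condition then has $a_j\in L_j$ in at most one row of each light group.

Given the observations, the table entries of the light groups remain independent. An unobserved entry is uniform. An observed entry takes each lane with probability at least $p$. The number of collisions of any such action therefore stochastically dominates

$$\mathrm{Bin}(t-J,p)+\mathrm{Bin}\big((t-J)(r-1),1/D\big).$$

Its conditional expected reward is at most $\beta_0$. Adding the errors of the three steps proves (7).

**Step 4: all subsets at once.** There are at most $2^{Nm^2}$ sets $G$. For each, Hoeffding's inequality bounds by $\exp(-C\delta^2/8)$ the probability that the average over layouts exceeds its mean by $\delta/4$. Since $C\ge m^3$, with probability $1-o(1)$ the instance satisfies

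$$\max_{c(\iota)\le\lambda B}U(\iota)\le\beta_0+\delta.\tag{9}$$

### F. Deciding label cover

Suppose an algorithm as in the theorem exists. Run it on the instance, and reject if its output exceeds the enlarged budget. Otherwise estimate the value of the output within $\delta$, by sampling observations and evaluating $V$ at the posterior. Accept if the estimate exceeds $\beta_0+2\delta$.

In the YES case, (5) and (6) give acceptance with probability at least $2/3-o(1)$. In the NO case, (9) gives acceptance with probability $o(1)$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## Appendix V: Proof of Theorem 3

Choose a rational $\varepsilon'\in(\varepsilon,1/2)$ for which the relative entropy $d$ of $\mathrm{Ber}(\frac12+\varepsilon')$ from $\mathrm{Ber}(\frac12)$ is below $h$. For large $n$, draw $n^2$ independent lists, each consisting of $M=\lceil e^{\sqrt n}\rceil$ uniform vectors in $\{0,1\}^n$. The state is a uniformly chosen list together with a uniform position in it.

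Source $i$ costs one and reports bit $i$ of the chosen vector correctly with probability $\frac12+\varepsilon'$. Take $B=1$, and note that $\lambda=(1+o(1))\sqrt n/h$. Let $\Gamma_i$ reward a correct guess of bit $i$. Under $\Gamma_i$, source $i$ alone has value at least $\frac12+\varepsilon'$.

Fix $\iota$ with $|\iota|\le\lambda$ and fix $i\notin\iota$. Reveal the list index, and apply Lemma 2 with $Q$ uniform and $\tau=M^{(1+d/h)/2}$. The log-likelihood ratio has mean at most $(d/h+o(1))\ln M$ and variance $O(\ln M)$, so both error terms vanish. Under the uniform prior on $\{0,1\}^n$, the value of $\iota$ is $\frac12$. Its expected value within one list is therefore at most $\frac12+o(1)$.

The average over the lists exceeds its mean by $n^{-1/4}$ with probability at most $e^{-2n^{3/2}}$. A union bound over the at most $n2^n$ pairs $(\iota,i)$ gives an instance on which all these values are at most $\frac12+o(1)$.

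For any reward-blind rule, some source $i$ is selected with probability at most $\lambda/n=o(1)$. Under $\Gamma_i$, the rule's expected loss is at least $\varepsilon'-o(1)>\varepsilon$. ∎
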